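# A Short Proof That Weighted Kurtoses Separate and Order Independent Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zarzoso, Comon, and Phlypo showed that a weighted sum of output kurtoses is a contrast for prewhitened mixtures of independent sources with nonzero kurtoses, provided that the weights are a strictly increasing function of the source kurtoses that vanishes at the origin. Its maximizers can only permute sources of equal kurtosis. This note derives both statements by summing one scalar inequality over the entries of the global filter. The proof uses neither Birkhoff's theorem nor the rearrangement inequality, and it treats mixed signs and repeated values together, for real or complex signals. It also allows one source kurtosis to be zero. The same inequality gives the contrast property when the weights merely share the signs of nonzero source kurtoses, the sources being numbered in the order of the weights.**

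***Index Terms*—Blind source separation, contrast functions, convexity, independent component analysis (ICA), kurtosis, permutation ambiguity.**

## I. Introduction

Let $\mathbf{s}=[s_1,\ldots,s_N]^T$ be a vector of independent real or complex sources. Prewhitening reduces an invertible mixture of them to $\mathbf{z}=\mathbf{Qs}$, with $\mathbf{Q}$ unitary and unknown. A unitary separator $\mathbf{F}$ then delivers

$$\mathbf{y}=\mathbf{Fz}=\mathbf{Gs},\qquad \mathbf{G}=\mathbf{FQ}. \tag{1}$$

Separation is achieved when $\mathbf{G}=\mathbf{\Lambda P}$. Throughout, $\mathbf{\Lambda}$ is a diagonal matrix with unit-modulus diagonal entries and $\mathbf{P}$ is a permutation matrix.

Independent component analysis (ICA) selects $\mathbf{F}$ by maximizing a contrast. Symmetric criteria, such as the sum of squared kurtoses [2] or of absolute kurtoses [6, Th. 2], leave $\mathbf{P}$ arbitrary. The criteria of [8] and [3] break this symmetry, but they see only the moduli of the cumulants. The criterion of [10] uses the kurtosis signs and keeps the two sign classes apart. Zarzoso, Comon, and Phlypo [9] combined both kinds of information in a weighted sum of signed kurtoses. Their main theorem [9, Props. 2 and 3] says that this sum is a contrast when the weights reproduce the signs and the order of the nonzero source kurtoses, and that it then fixes $\mathbf{P}$ up to ties. Their argument goes through Birkhoff's theorem and a rearrangement lemma, and refers to [10] for the case of equality.

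The present note gives a direct proof. Its only input is that the squared moduli of the entries of $\mathbf{G}$ sum to one along every row and column, together with the usual formula for the output kurtoses (Section II). A single summation yields the maximum of the criterion and all its maximizers (Section III). The same summation covers weights that only have the right signs (Section IV). The complete proof of the main theorem is part A of the Appendix.

## II. Preliminaries and Assumptions

The sources are centered, with unit variance and finite fourth moments. Write $\kappa_j=\mathrm{Cum}\{s_j,s_j,s_j^*,s_j^*\}$ for the kurtosis of $s_j$, and $\mu_i$ for that of $y_i$. Set $p_{ij}=|G_{ij}|^2$. The rows and columns of $\mathbf{G}$ are unit vectors, so

$$0\le p_{ij}\le 1,\qquad \sum_i p_{ij}=\sum_j p_{ij}=1. \tag{2}$$

Cumulants are multilinear, and the cross-cumulants of independent variables vanish, so

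$$\mu_i=\sum_j p_{ij}^2\,\kappa_j. \tag{3}$$

Given real weights $\alpha_1,\ldots,\alpha_N$, the criterion of [9] is

$$\Psi_\alpha(\mathbf{y})=\sum_i\alpha_i\mu_i. \tag{4}$$

By (3), it is unchanged when $\mathbf{y}$ is replaced by $\mathbf{\Lambda y}$. It is a *contrast* if, moreover, $\Psi_\alpha(\mathbf{Gs})\le\Psi_\alpha(\mathbf{s})$ for every unitary $\mathbf{G}$, with equality only for matrices of the form $\mathbf{\Lambda P}$.

*1) Assumption on the Sources (A1):* At most one of the $\kappa_j$ is zero.

This is slightly weaker than the first assumption of [9], under which none is zero.

*2) Assumption on the Weights (A2):* There is a strictly increasing function $f:\mathbb{R}\to\mathbb{R}$ with $f(0)=0$ and $f(\kappa_i)=\alpha_i$ for all $i$.

This is the second assumption of [9]. Continuity is not required, since a monotone function is integrable on bounded intervals. If $f$ is specified only at $0$ and at the $\kappa_i$, it can be extended piecewise linearly.

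## III. Contrast Function and Its Maximizers

*Proposition 1:* Under Assumptions A1 and A2, every unitary matrix $\mathbf{G}$ satisfies

$$\Psi_\alpha(\mathbf{Gs})\le\Psi_\alpha(\mathbf{s}). \tag{5}$$

Equality holds if and only if $\mathbf{G}=\mathbf{\Lambda P}$ with $P_{ij}=0$ whenever $\alpha_i\ne\alpha_j$.

The proof is in part A of the Appendix. Thus $\Psi_\alpha$ is a contrast, which is [9, Prop. 2]. At a maximizer, $P_{ii}=1$ for each index $i$ whose weight differs from all the others, which is [9, Prop. 3]. In particular, distinct weights force $\mathbf{y}=\mathbf{\Lambda s}$. Assumption A1 cannot be dropped, because by (3) a rotation of two sources of zero kurtosis changes no $\mu_i$.

The idea is to use the primitive $\Phi(x)=\int_0^x f(t)\,dt$, a convex function with its minimum at the origin. Its graph lies above the line of slope $\alpha_i$ that touches it at $\kappa_i$. We compare the two at the contracted point $p_{ij}\kappa_j$, where $\Phi$ is at most $\Phi(\kappa_j)$ whatever the sign of $\kappa_j$. After summation with coefficients $p_{ij}$, the values of $\Phi$ cancel. For $f(t)=t$, which gives the approximate likelihood criterion of [1], the argument amounts to the identity

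$$\Psi_\kappa(\mathbf{s})-\Psi_\kappa(\mathbf{y})=\frac12\sum_{i,j}p_{ij}\left[(\kappa_i-p_{ij}\kappa_j)^2+(1-p_{ij}^2)\,\kappa_j^2\right].$$

The tools are classical. The supporting-line inequality for $\Phi$ is a form of Young's inequality [4, Sec. 4.8]. Certifying a monotone matching by a convex potential is the easy direction of the Knott–Smith criterion in optimal transport [5]. Convex functions of cumulants, combined with (2), already appear in ICA in [2] and [8]. The contribution here is to apply the potential to the linear criterion (4) at the points $p_{ij}\kappa_j$, which settles the fourth powers, the signs, and the case of equality in one step. We have not found this argument in the literature.

For comparison, the proof in [9] takes absolute values, replaces $p_{ij}^2$ by $p_{ij}$, decomposes $[p_{ij}]$ into permutation matrices, and applies the rearrangement lemma. Repeated weights, the form $\mathbf{\Lambda P}$, and the identification of $\mathbf{P}$ are then handled in turn. That route also needs a repair when both signs occur, since its intermediate bound

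$$\sum_{i,j}|\alpha_i|\,p_{ij}\,|\kappa_j|\le\sum_j|\alpha_j\kappa_j|$$

does not follow from A2. For $\kappa=(-2,1)$, $\alpha=(-1,2)$, and the matrix exchanging the two sources, it reads $5\le4$. The repair is to discard the negative products $\alpha_i\kappa_j$ and to run the argument once for each sign. One can also replace Birkhoff's theorem by summation by parts, as in Mirsky's proof of the trace inequality [7]. This still requires sorting, splitting by sign, bounding partial sums, and tracing equality back through those bounds. The proof of Proposition 1 needs none of these steps.

## IV. If Only the Kurtosis Signs Are Known

Assumption A2 makes two weights equal exactly when the corresponding kurtoses are equal. It therefore excludes, in general, the weights $\alpha_i=\mathrm{sign}(\kappa_i)$ of [10]. The abstract of [9] asserts the contrast property under agreement of signs alone, and this form follows from the same inequality.

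Suppose that $\alpha_i\kappa_i>0$ for all $i$. Number the outputs by nondecreasing weight and the sources by nondecreasing kurtosis. The signs still agree, because the two lists have equally many negative terms.

*Proposition 2:* If $\alpha_1\le\cdots\le\alpha_N$, $\kappa_1\le\cdots\le\kappa_N$, and $\alpha_i\kappa_i>0$ for all $i$, then $\Psi_\alpha$ is a contrast.

The proof, in part B of the Appendix, consists of allowing $f$ to have jumps and flat pieces. Weights $\pm1$ give [10, Prop. 1], which is thus obtained as a consequence.

## V. Conclusion

The increasing function in the hypothesis of [9] supplies the proof of its main theorem. Once that function is integrated, the upper bound and the description of the maximizers follow from one inequality summed over the entries of the global filter. The results concern global maxima of the criterion computed from exact cumulants. They do not address the convergence of the Jacobi iteration used in [9] to maximize it.

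## Appendix

### A. Proof of Proposition 1

Let $\Phi(x)=\int_0^x f(t)\,dt$. For all $i$ and $j$,

$$\alpha_i\,(p_{ij}\kappa_j-\kappa_i)\;\le\;\Phi(p_{ij}\kappa_j)-\Phi(\kappa_i)\;\le\;\Phi(\kappa_j)-\Phi(\kappa_i). \tag{6}$$

Indeed, the two gaps are the oriented integrals

$$\int_{\kappa_i}^{p_{ij}\kappa_j}\big(f(t)-\alpha_i\big)\,dt\qquad\text{and}\qquad\int_{p_{ij}\kappa_j}^{\kappa_j}f(t)\,dt.$$

Each is positive unless its endpoints coincide: the first because $f(t)-\alpha_i$ has the sign of $t-\kappa_i$, the second because $f(t)$ has the sign of $t$ and $0\le p_{ij}\le1$.

Multiply (6) by $p_{ij}$ and sum over $i$ and $j$. By (2) and (3),

$$\Psi_\alpha(\mathbf{y})-\Psi_\alpha(\mathbf{s})\le\sum_j\Phi(\kappa_j)-\sum_i\Phi(\kappa_i)=0.$$

This proves (5), and equality holds if and only if

$$\kappa_i=p_{ij}\kappa_j=\kappa_j\qquad\text{whenever }p_{ij}>0. \tag{7}$$

Assume (7) and let $p_{ij}>0$. If $\kappa_j\ne0$, then $p_{ij}=1$. If $\kappa_j=0$, then A1 forces $i=j$, so column $j$ has a single nonzero entry and again $p_{ij}=1$. Hence $[p_{ij}]$ is a permutation matrix $\mathbf{P}$, that is, $\mathbf{G}=\mathbf{\Lambda P}$. By (7), $\mathbf{P}$ links only indices with equal kurtoses or, equivalently, equal weights. Conversely, every such matrix satisfies (7). □

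### B. Proof of Proposition 2

The points $(\kappa_i,\alpha_i)$, together with the origin, can be listed so that both coordinates are nondecreasing. Join them in that order by segments, and prolong the line with slope one at both ends. Reading vertical segments as jumps, we obtain a nondecreasing function $f$ such that

$$f(t)\le\alpha_i\ \text{ for }t<\kappa_i,\qquad f(t)\ge\alpha_i\ \text{ for }t>\kappa_i.$$

So the first inequality in (6) holds. Since every $\alpha_i\kappa_i$ is positive, the two pieces that meet at the origin have finite positive slopes, and $f(t)$ has the sign of $t$. So the second inequality in (6) holds as well, and it is strict unless $p_{ij}\kappa_j=\kappa_j$.

Summing as in part A gives (5). As no $\kappa_j$ is zero, equality forces every nonzero $p_{ij}$ to equal one, and therefore $\mathbf{G}=\mathbf{\Lambda P}$. □

## References

[1] J.-F. Cardoso, "High-order contrasts for independent component analysis," *Neural Comput.*, vol. 11, no. 1, pp. 157–192, 1999.

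[2] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[3] S. Cruces-Alvarez, A. Cichocki, and S. Amari, "From blind signal extraction to blind instantaneous signal separation: Criteria, algorithms, and stability," *IEEE Trans. Neural Netw.*, vol. 15, no. 4, pp. 859–873, 2004.

[4] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1952.

[5] M. Knott and C. S. Smith, "On the optimal mapping of distributions," *J. Optim. Theory Appl.*, vol. 43, no. 1, pp. 39–49, 1984.

[6] J. Miettinen, S. Taskinen, K. Nordhausen, and H. Oja, "Fourth moments and independent component analysis," *Statist. Sci.*, vol. 30, no. 3, pp. 372–390, 2015.

[7] L. Mirsky, "A trace inequality of John von Neumann," *Monatsh. Math.*, vol. 79, pp. 303–306, 1975.

[8] E. Moreau and N. Thirion-Moreau, "Nonsymmetrical contrasts for sources separation," *IEEE Trans. Signal Process.*, vol. 47, no. 8, pp. 2241–2252, 1999.

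[9] V. Zarzoso, P. Comon, and R. Phlypo, "A contrast function for independent component analysis without permutation ambiguity," *IEEE Trans. Neural Netw.*, vol. 21, no. 5, pp. 863–868, 2010.

[10] V. Zarzoso, R. Phlypo, and P. Comon, "A contrast for independent component analysis with priors on the source kurtosis signs," *IEEE Signal Process. Lett.*, vol. 15, pp. 501–504, 2008.
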